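\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\risk}{\mathsf{R}_\rho}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\MC}{\textsf{MON-CONJ}}
\newcommand{\DL}{\textsf{DL}}
\newcommand{\DT}{\textsf{DT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Price of Misspecification in Robust Classification}
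\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the exact-in-the-ball notion of robustness, a hypothesis must agree with the target on every input within Hamming distance $\rho$ of a test point. The known learning guarantees for this notion assume that the target belongs to the concept class. We ask what remains when the target is an arbitrary function and the learner must reach robust risk $\kappa\cdot\opt+\epsilon$, where $\opt$ is the robust risk of the best concept. Let $1\le\rho=O(\log n)$. For monotone conjunctions, decision lists and decision trees under $\alpha$-log-Lipschitz distributions, we show that polynomially many examples give $\kappa=1+\alpha^{2\rho}$, and $\kappa=2$ if the distribution is known. The first ratio is optimal for decision trees and within a factor of two of optimal for monotone conjunctions. The second is optimal already for monotone conjunctions under the uniform distribution. For this last problem we also locate the computational threshold. Every ratio above $2$ is attainable in polynomial time when $\rho$ is constant. When $\rho\to\infty$, no ratio $2^{o(\rho)}$ is attainable in polynomial time, assuming that sparse noisy parities are hard to learn.
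\end{abstract}

\section{Introduction}

An evasion attack alters an input after training in order to make a classifier err~\cite{szegedy,biggio}. There are two common ways of saying what an error is~\cite{diochnos,gkkw19}. The \emph{constant-in-the-ball} risk compares the prediction on the altered input with the label of the original input. The \emph{exact-in-the-ball} risk compares it with the true label of the altered input, which is the appropriate comparison when a small change can change the truth.

Gourdeau, Kanade, Kwiatkowska and Worrell~\cite{gkkw19} studied the second risk on the hypercube $\cube$. They proved that distributional assumptions are unavoidable, and identified $\log n$ as the critical budget for monotone conjunctions. Polynomially many examples suffice against $O(\log n)$ bit flips under every log-Lipschitz distribution, and do not suffice against $\omega(\log n)$ flips even under the uniform distribution. The positive result has since been extended to decision trees~\cite{gkkw21} and decision lists~\cite{gkkw22}.

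All of these results take the target from the concept class. Indeed, \cite{gkkw19} counts the existence of a non-realizable version among the advantages of the constant-in-the-ball risk. But the exact-in-the-ball risk only needs a target to exist. It does not need the target to be simple. We can therefore ask:
\begin{quote}
\emph{If the target is an arbitrary function, and the best monotone conjunction has robust risk $\opt$, how close to $\opt$ can a learner get from random examples?}
\end{quote}

The difficulty is that the loss at a point depends on all the labels in a ball, while a sample of polynomial size rarely contains two points of the same ball. The learner can see how often a hypothesis errs. It cannot see whether the errors are clustered or scattered, and this is what determines their robust risk. It must thus approximately minimize a quantity that it cannot estimate.

\subsection{Overview of Our Contributions}

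We say that a learner has \emph{ratio} $\kappa$ if it reaches robust risk $\kappa\cdot\opt+\epsilon$ from polynomially many examples. Table~\ref{tab:summary} summarizes the results for monotone conjunctions. All our lower bounds apply to improper learners.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccc}
 & Uniform & Unknown $\alpha$-log-Lipschitz & Uniform, polynomial time\\\hline
$\rho\ge1$ constant & $2$ & $\Theta(\alpha^{2\rho})$ & $2+\gamma$ for every $\gamma>0$\\
$\rho\to\infty$, $\rho=O(\log n)$ & $2$ & $\Theta(\alpha^{2\rho})$ & not $2^{o(\rho)}$ (Assumption~\ref{ass:lpn})\\
$\rho=\omega(\log n)$ \cite{gkkw19} & none & none & none
\end{tabular}
\caption{The best ratio for monotone conjunctions. The constants in $\Theta(\cdot)$ lie between $1/2$ and $2$.}
\label{tab:summary}
\end{table}

\subsubsection*{Robust Learning of Arbitrary Targets}

For $\rho=O(\log n)$ we give a proper learner with ratio $1+\alpha^{2\rho}$ under $\alpha$-log-Lipschitz distributions, and with ratio $2$ when the distribution is known (Theorem~\ref{thm:upper}). It applies to monotone conjunctions, $k$-decision lists and decision trees. The case $\opt=0$ recovers the polynomial sample bounds for these classes in~\cite{gkkw19,gkkw21,gkkw22}. The learner compares two hypotheses under one specific attack, which moves each point to the nearest point where they disagree. The outcome of this attack can be estimated from unperturbed examples.

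\subsubsection*{The Cost of Not Knowing the Distribution}

Both ratios are best possible (Theorem~\ref{thm:lower}). A single bit flip raises the optimal ratio under the uniform distribution from $1$, its value in ordinary agnostic learning, to $2$. Under an unknown log-Lipschitz distribution the optimal ratio for decision trees is $(1-o(1))(1+\alpha^{2\rho})$, and monotone conjunctions need at least half of this.

In the realizable setting, the uniform distribution and the log-Lipschitz distributions have the same threshold for these classes. Misspecification separates them. For $\alpha>1$ and $\rho=\log n$, the ratio is $2$ for each fixed $\alpha$-log-Lipschitz distribution, but $n^{\Theta(1)}$ for the family as a whole.

\subsubsection*{Computational Hardness for Monotone Conjunctions}

Realizable monotone conjunctions are robustly learnable in polynomial time for all $\rho=O(\log n)$~\cite{gkkw19}. For arbitrary targets, under the uniform distribution, we give a polynomial-time learner with ratio $2+\gamma$ for every constant $\rho$ (Theorem~\ref{thm:efficient}). We also show that a polynomial-time learner with constant ratio for a radius tending to infinity, however slowly, would learn sparse noisy parities (Theorem~\ref{thm:hard}). Under this standard hardness assumption, misspecification lowers the computational threshold to a constant and leaves the statistical threshold at $\log n$.

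\subsection{Related Work on Robustness and Misspecification}

The closest work is~\cite{gkkw19,gkkw21,gkkw22}. From it we take the setting, and the description of the disagreement set of two decision lists as a union of $k$-CNFs. We know of no earlier guarantee for the exact-in-the-ball risk with an arbitrary target. For the constant-in-the-ball risk the loss is determined by a single labelled example, and every VC class can be learned with ratio $1$~\cite{mhs}. Lange, Marcussen and Vasilyan~\cite{lmv} give agnostic learners under the Gaussian distribution whose hypotheses are locally constant. Neither work controls agreement with the target at perturbed points.

Optimal constants above $1$ also arise in density estimation~\cite{bkm}, and our selection rule is modelled on the minimum-distance estimate of Yatracos~\cite{yatracos}. Its variance is bounded using the satisfiability coding lemma of Paturi, Pudl\'ak and Zane~\cite{ppz}. In a different model, where the training data are corrupted, Blanc~\cite{blanc} shows that knowing the distribution improves the optimal error by a factor of $3/2$. The corresponding gap here is exponential in the radius.

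The computational separations of~\cite{blpr,dnv,gkkw19} use classes and distributions built for the purpose. Ours concerns monotone conjunctions under the uniform distribution, but needs a misspecified target. Noisy parities are a known obstacle to non-robust agnostic learning of conjunctions, with ratio $1$ and small $\epsilon$~\cite{kkms,feldman}. Our lower bound holds for $\epsilon=1/4$ and large ratios. The reduction passes through a highly biased concept with bounded (Massart) label noise, a combination known to be hard for statistical queries in the case of Gaussian halfspaces~\cite{dkktz}. Imitating label noise by a randomly chosen deterministic target is a standard device (see, e.g.,~\cite{bu}). We need a version of it whose errors are clustered.

\section{Definition of Agnostic Robust Learning}

Let $d$ be the Hamming distance and $B_\rho(x)$ the closed ball of integer radius $\rho$ about $x$. For a subset $A$ of a hypercube, let $A^\rho=\{x:d(x,A)\le\rho\}$. For boolean functions $f,g$, let $f\sd g=\{x:f(x)\ne g(x)\}$. The exact-in-the-ball risk under a distribution $D$ is
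\[
\risk(h,c)=\Prob_{x\sim D}\bigl(\exists z\in B_\rho(x):h(z)\ne c(z)\bigr)=D\bigl((h\sd c)^\rho\bigr).
\]
It is symmetric and satisfies the triangle inequality. We write $\vol(t)=\sum_{j\le\rho}\binom tj$. Logarithms are to base $2$ unless written $\ln$.

\begin{definition}\label{def:agnostic}
Let $\rho=\rho(n)$ and $\kappa=\kappa(n)\ge1$. An algorithm \emph{$\rho$-robustly learns $\C=\{\C_n\}$ with ratio $\kappa$} under a family of distributions if the following holds for every $n$, every distribution $D$ on $\cube$ in the family, every function $c:\cube\to\{0,1\}$, and all $\epsilon,\delta\in(0,1)$. Given $\poly(n,1/\epsilon,1/\delta)$ independent examples $(x,c(x))$ with $x\sim D$, it outputs $h:\cube\to\{0,1\}$ such that, with probability at least $1-\delta$,
\[
\risk(h,c)\le\kappa\cdot\opt+\epsilon,\qquad\text{where }\opt=\min_{f\in\C_n}\risk(f,c).
\]
The learner runs in \emph{polynomial time} if it outputs a circuit for $h$ in time $\poly(n,1/\epsilon,1/\delta)$.
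\end{definition}

For $c\in\C_n$ this is the definition of~\cite{gkkw19}, whatever the value of $\kappa$. Their lower bound therefore gives the last row of Table~\ref{tab:summary}.

A distribution is \emph{$\alpha$-log-Lipschitz}~\cite{afk} if $D(x)\le\alpha D(x')$ whenever $d(x,x')=1$. Throughout, $\alpha\ge1$ is a constant, and $\alpha=1$ gives the uniform distribution. Summing the defining inequality over a subcube shows that, conditioned on the values of any set of variables, each remaining variable takes each value with probability at most $\alpha/(1+\alpha)$.

We consider three classes. The class \MC{} consists of the monotone conjunctions and the constant $0$.\footnote{Including $0$ is only a convenience. For $\rho=O(\log n)$, its robust risk against $x_1\wedge\dots\wedge x_n$ is at most $\vol(n)(\alpha/(1+\alpha))^n=2^{-\Omega(n)}$.} The class $k$-\DL{} consists of the decision lists whose tests are conjunctions of at most $k$ literals, for a constant $k$. It contains all $k$-CNFs. The class \DT{} consists of the decision trees with at most $n$ leaves. Any larger polynomial bound would serve equally well.

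\begin{definition}
A set $\HH$ of boolean functions has \emph{$(s,k)$-differences} if for all $f,g\in\HH$ the set $f\sd g$ is a union of at most $s$ sets, each defined by a $k$-CNF.
\end{definition}

Two monotone conjunctions disagree on a union of at most $n$ subcubes, one for each variable occurring in exactly one of them. So \MC{} has $(n,1)$-differences. Taking one subcube for each pair of leaves shows that \DT{} has $(n^2,1)$-differences. A $k$-decision list needs at most $(2n+1)^k$ entries, and the inputs that leave two lists at a given pair of entries form a $k$-CNF. So $k$-\DL{} has $((2n+1)^{2k},k)$-differences. In all three cases $\log|\C_n|=\poly(n)$.

\section{Agnostic Learnability Against a Logarithmically-Bounded Adversary}

In this section we prove the following upper bound, which places no restriction on running time.

\begin{theorem}\label{thm:upper}
Let $\HH$ be a set of boolean functions on $\cube$ with $(s,k)$-differences. There is an algorithm that, for every $\alpha$-log-Lipschitz $D$ and every target $c$, uses
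\[
O\!\left(\frac{s\,\bigl(2k\alpha(1+\alpha)\bigr)^{2\rho}}{\epsilon^2}\,\log\frac{2|\HH|}{\delta}\right)
\]
examples and with probability at least $1-\delta$ outputs $h\in\HH$ satisfying
\[
\risk(h,c)\le(1+\alpha^{2\rho})\min_{f\in\HH}\risk(f,c)+\epsilon .
\]
If the algorithm is given the probability mass function of $D$, then $1+\alpha^{2\rho}$ can be replaced by $2$.
\end{theorem}

\begin{corollary}\label{cor:upper}
For $\rho=O(\log n)$, the classes \MC, $k$-\DL{} and \DT{} are $\rho$-robustly learnable with ratio $1+\alpha^{2\rho}$ under the $\alpha$-log-Lipschitz distributions, and with ratio $2$ under any known such distribution.
\end{corollary}

For nonempty $A\subseteq\cube$, let $\pi_A:A^\rho\to A$ send each point to its nearest point of $A$, with ties broken lexicographically. Let $w_A(z)=|\pi_A^{-1}(z)|$, which is zero for $z\notin A$. A single point can have about $\binom n\rho$ preimages. The next lemma shows that such points are rare.

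\begin{lemma}\label{lem:congestion}
If $A$ is a union of $s$ sets defined by $k$-CNFs and $D$ is $\alpha$-log-Lipschitz, then
\[
\E_{z\sim D}\bigl[w_A(z)^2\bigr]\le s\,\bigl(2k(1+\alpha)\bigr)^{2\rho}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be one of the $k$-CNFs. For $z\models\varphi$, let $I(z)$ be the set of coordinates $i$ such that flipping $z_i$ falsifies $\varphi$. If $\pi_A(x)=z$ and $x_i\ne z_i$, then flipping $z_i$ gives a point closer to $x$, which must lie outside $A$. Hence $x$ and $z$ differ only within $I(z)$, and $w_A(z)\le\vol(|I(z)|)$.

We bound $|I(z)|$ by the argument of~\cite{ppz}. Fix an order $\prec$ on the variables and generate a point one variable at a time. Call the current variable \emph{forced} if it occurs in a clause all of whose other literals have already been falsified. In that case set it to satisfy the first such clause. Otherwise draw it from $D$ conditioned on the earlier values.

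Let $z\models\varphi$, and let $N_\prec(z)$ be the number of forced variables met when following $z$. Each of them is forced to its value in $z$. The probability of generating $z$ is thus the chain-rule product for $D(z)$ with $N_\prec(z)$ factors omitted, and each omitted factor is at most $\alpha/(1+\alpha)$. Therefore
\[
\sum_{z\models\varphi}D(z)\,(1+1/\alpha)^{N_\prec(z)}\le1 .
\]
For $i\in I(z)$ there is a clause whose only true literal under $z$ is on $x_i$. Under a uniformly random order, $x_i$ comes last in that clause, and is forced, with probability at least $1/k$. By Jensen's inequality,
\begin{equation}\label{eq:ppz}
\sum_{z\models\varphi}D(z)\,(1+1/\alpha)^{|I(z)|/k}\le1 .
\end{equation}

Put $\theta=(1+1/\alpha)^{1/(2k)}-1$, so that $\frac1{2k(1+\alpha)}\le\theta\le1$. The binomial theorem gives $\vol(t)\le\theta^{-\rho}(1+\theta)^t$. Thus $w_A(z)^2\le\theta^{-2\rho}(1+1/\alpha)^{|I(z)|/k}$ for $z\models\varphi$. Apply~\eqref{eq:ppz} and sum over the $s$ formulas.
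\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For distinct $f,g\in\HH$, put $A=f\sd g$ and define
\[
M(f,g)=D\bigl(\{x\in A^\rho: f(\pi_A(x))\ne c(\pi_A(x))\}\bigr).
\]
Set $M(f,f)=0$. We claim that
\begin{equation}\label{eq:sandwich}
M(f,g)\le\risk(f,c)\le M(f,g)+\risk(g,c).
\end{equation}
The first inequality holds because $\pi_A(x)\in B_\rho(x)$. For the second, let $x\in(f\sd c)^\rho\setminus(g\sd c)^\rho$. Then $c=g$ on $B_\rho(x)$, so $f$ and $g$ disagree somewhere in this ball and $x\in A^\rho$. At $z=\pi_A(x)$ we have $c(z)=g(z)\ne f(z)$, so $x$ is counted by $M(f,g)$.

Grouping points by their image under $\pi_A$ gives
\begin{equation}\label{eq:weights}
M(f,g)=\E_{z\sim D}\left[\frac{D(\pi_A^{-1}(z))}{D(z)}\,\one[f(z)\ne c(z)]\right].
\end{equation}
The weight in~\eqref{eq:weights} lies between $\alpha^{-\rho}w_A(z)$ and $\alpha^\rho w_A(z)$. Consequently
\[
\widetilde M(f,g)=\E_{z\sim D}\bigl[w_A(z)\,\one[f(z)\ne c(z)]\bigr],\qquad \widetilde M(f,f)=0,
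\]
is within a factor $\alpha^\rho$ of $M(f,g)$ in both directions. The random variable defining $\widetilde M$ can be computed from one labelled example without knowing $D$.

Let $\xi=\epsilon\alpha^{-\rho}/2$. By Lemma~\ref{lem:congestion} and the median-of-means estimator (Appendix~\ref{app:tools}), the stated sample suffices to estimate every $\widetilde M(f,g)$ within $\xi$, with probability at least $1-\delta$. Output the $h$ that minimizes the estimated value of $\max_g\widetilde M(h,g)$. If $f^*$ minimizes $\risk(f,c)$ over $\HH$, then
\[
\widetilde M(h,f^*)\le\max_g\widetilde M(f^*,g)+2\xi\le\alpha^\rho\,\risk(f^*,c)+2\xi
\]
by the first inequality of~\eqref{eq:sandwich}. The second inequality now gives
\[
\risk(h,c)\le\alpha^\rho\,\widetilde M(h,f^*)+\risk(f^*,c)\le(1+\alpha^{2\rho})\,\risk(f^*,c)+\epsilon .
\]

If $D$ is known, use~\eqref{eq:weights} to estimate $M$ itself within $\epsilon/2$. The second moment is at most $\alpha^{2\rho}\E[w_A^2]$, so the same sample size suffices. The same selection rule gives $M(h,f^*)\le\risk(f^*,c)+\epsilon$, and hence $\risk(h,c)\le2\,\risk(f^*,c)+\epsilon$.
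\end{proof}

\section{No Better Ratio Is Possible}

The factor $\alpha^{2\rho}$ came from replacing the weights in~\eqref{eq:weights} by their worst-case bounds, once in each direction. We now show that both losses are real, for every learner.

\begin{theorem}\label{thm:lower}
Let $1\le\rho=O(\log n)$. Suppose that $\C$ is $\rho$-robustly learnable with ratio $\kappa$ under the $\alpha$-log-Lipschitz distributions. Then, as $n\to\infty$:
\begin{enumerate}
\item if $\C$ is any of \MC, $k$-\DL{} and \DT, then $\kappa\ge2-o(1)$, even for $\alpha=1$;
\item if $\C=\MC$, then $\kappa\ge(\frac12-o(1))(1+\alpha^{2\rho})$;
\item if $\C=k\text{-}\DL$ with $k\ge2$, then $\kappa\ge(1-2^{-\rho-1}-o(1))(1+\alpha^{2\rho})$;
\item if $\C=\DT$, then $\kappa\ge(1-o(1))(1+\alpha^{2\rho})$.
\end{enumerate}
\end{theorem}

The idea is to cut the cube into so many cells that no cell is sampled twice, while almost every ball stays inside one cell. In a random half of the cells we reverse the labels on a set $A$. In those cells the density falls as one moves away from $A$, and in the other cells it rises. The two kinds of cell have equal mass on $A$, so the labels there look like coin tosses. At distance $\rho$ from $A$, however, the reversed cells are lighter by a factor $\alpha^{2\rho}$, which makes $\opt$ small.

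\subsection{A Stable Partition}

Let $n/2\le N\le n$ and $r=\lceil n^{1/4}\rceil$. Let $b$ be the largest odd integer with $rb\le N$, and fix $r$ disjoint blocks of $b$ coordinates. For $v\in\{0,1\}^N$, let $\Gamma(v)\in\{0,1\}^r$ list the majority values of the blocks. We call the fibres of $\Gamma$ \emph{cells}. Let $\dep(v)$ be the largest $t$ for which $\Gamma$ is constant on $B_t(v)$.

\begin{lemma}\label{lem:cells}
The partition has the following properties.
\begin{enumerate}
\item For each $t$, all cells contain the same number of points of depth $t$.
\item The depths of adjacent points differ by at most $1$. Adjacent points in different cells both have depth $0$.
\item For uniform $v$ and $t=O(\log n)$, we have $\Prob(\dep(v)<t)=o(1)$ and $\E\,|\Gamma(B_t(v))|=1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the margin of a block of Hamming weight $j$ to be $(|2j-b|-1)/2$. The depth is the least margin of a block, which gives (2). Complementing a block preserves its margin and reverses its majority, which gives (1). A block has margin below $t$ for at most $2t$ values of $j$, each of probability at most $1/\sqrt b$. Hence $\Prob(\dep(v)<t)\le2rt/\sqrt b=O(n^{-1/8}\log n)$. Only such blocks can change their majority within $B_t(v)$, so $\E\,|\Gamma(B_t(v))|\le(1+2t/\sqrt b)^r=1+o(1)$.
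\end{proof}

\subsection{Hiding the Best Concept}

\begin{lemma}\label{lem:hide}
Let $\rho\ge1$ and $\rho,\ell=O(\log n)$. For each large $n$, let $A\subseteq\{0,1\}^\ell$ be nonempty, and let $F$ be a random member of $\C_n$ that depends only on the first $\ell$ variables and vanishes outside $A$. For $u\in A^\rho$, put $d_u=d(u,A)$, and let $g_u$ be the largest probability with which the restriction of $F$ to $B_\rho(u)$ equals any one function. If $\C$ is $\rho$-robustly learnable with ratio $\kappa$ under the $\alpha$-log-Lipschitz distributions, then
\[
\kappa\ge(1-o(1))\,\frac{\sum_{u\in A^\rho}(1-g_u)\,(\alpha^{d_u}+\alpha^{-d_u})}{\sum_{u\in A^\rho}\alpha^{-d_u}} .
\]
\end{lemma}

\begin{proof}
Denote the numerator by $X$ and the denominator by $Y$. Since $A$ is nonempty, $Y\ge1$. Write inputs as $x=(u,v)$ with $u\in\{0,1\}^\ell$ and $v\in\{0,1\}^N$, where $N=n-\ell$. Group the cells into the $2^{r-1}$ pairs with complementary values of $\Gamma$. Independently for each pair, give a uniformly chosen one of its cells the sign $+1$ and the other the sign $-1$. Let $\sigma(v)$ be the sign of the cell of $v$.

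\paragraph{The distribution and the target.} Let $\psi(t)=\min\{2\rho,\max\{3\rho-t,0\}\}$, and define
\begin{align*}
\Phi(u,v)&=\sigma(v)\cdot\min\{d(u,A),\,\rho,\,\dep(v)\}-\psi(\dep(v)),\\
D(u,v)&=\frac{\alpha^{\Phi(u,v)}}{2^NZ},\\
c(u,v)&=F(u)\oplus\one[u\in A\text{ and }\sigma(v)=-1],
\end{align*}
where $Z$ normalizes $D$. Since $\Phi\le\rho$, we have $Z\le2^\ell\alpha^\rho$.

Flipping a bit of $u$ changes $\Phi$ by at most $1$. If flipping a bit of $v$ changes the cell, then $\Phi=-2\rho$ at both points. If it does not, then the first term of $\Phi$ can change only when both depths are at most $\rho$, and the second only when both are at least $\rho$. So at most one term changes, and by at most $1$. Thus $D$ is $\alpha$-log-Lipschitz.

By Lemma~\ref{lem:cells}(1), all pairs of cells have the same unnormalized mass, whatever $\sigma$ is. In particular $Z$ does not depend on $\sigma$.

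Let $\tau=o(1)$ be the fraction of points $v$ of depth below $3\rho$. For any other $v$ and any $u\in A^\rho$ we have $\Phi(u,v)=\sigma(v)d_u$, and each sign occurs for half of these $v$. The marginal of $D$ therefore satisfies
\begin{equation}\label{eq:marginal}
\sum_vD(u,v)\ge(1-\tau)\,\frac{\alpha^{d_u}+\alpha^{-d_u}}{2Z}\qquad(u\in A^\rho).
\end{equation}

\paragraph{Claim 1.} For all $F$ and $\sigma$, we have $\opt\le(1+2\tau)Y/(2Z)$.

\emph{Proof of Claim 1.} Let $(u,v)\in(F\sd c)^\rho$. Then $u\in A^\rho$. If $\dep(v)<\rho$, then $\Phi(u,v)\le\rho-2\rho\le-d_u$. Otherwise $B_\rho(v)$ lies in one cell, which must have sign $-1$, and again $\Phi(u,v)\le-d_u$. These two cases account for at most a $\frac12+\tau$ fraction of the points $v$. Summing over $u\in A^\rho$ bounds $\risk(F,c)$, and hence $\opt$.

\paragraph{Claim 2.} If $h$ is computed from $m$ examples, then, averaging also over $F$ and $\sigma$,
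\[
\E\,\risk(h,c)\ge(1-\tau)\frac X{2Z}-(m+1)^22^{-r}.
\]

\emph{Proof of Claim 2.} Let $x_i=(u_i,v_i)$, for $1\le i\le m$, be the sample points, and let $x_0=(u_0,v_0)$ be an independent test point. The pairs of cells containing $v_0,\dots,v_m$ are uniform, independent of each other, and independent of $(F,\sigma)$. They are distinct except with probability at most $(m+1)^22^{-r}$.

Condition on any sequence of distinct pairs. The $m+1$ random variables $(x_i,\sigma(v_i))$ are then independent of each other and of $F$. If $u_i\notin A$, the label of $x_i$ is $0$. If $u_i\in A$, then $D(x_i)$ does not depend on $\sigma$. In that case $\sigma(v_i)$ is uniform given $x_i$, and the label is a fair coin for every value of $F$. It follows that $(h,x_0,\sigma(v_0))$ is independent of $F$.

If $h=c$ on $B_\rho(x_0)$, then
\[
F(u)=h(u,v_0)\oplus\one[u\in A\text{ and }\sigma(v_0)=-1]\qquad\text{for all }u\in B_\rho(u_0).
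\]
Given $(h,x_0,\sigma(v_0))$ with $u_0\in A^\rho$, this has probability at most $g_{u_0}$. Hence
\[
\E\,\risk(h,c)\ge\sum_{u\in A^\rho}(1-g_u)\,\Prob(u_0=u)-(m+1)^22^{-r},
\]
and~\eqref{eq:marginal} proves the claim.

\medskip
To finish, run the learner with $\epsilon=\delta=1/(n2^\ell\alpha^\rho)$, so that $m=\poly(n)$. By Claim 1, its expected risk is at most $\kappa(1+2\tau)Y/(2Z)+\epsilon+\delta$. Compare this with Claim 2 and multiply by $2Z/Y\le2^{\ell+1}\alpha^\rho=\poly(n)$. We obtain $\kappa(1+2\tau)+o(1)\ge(1-\tau)X/Y$. Since $\kappa\ge1$, the lemma follows.
\end{proof}

It remains to choose $A$ and $F$ for each class.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (1), take $\ell=\lceil\log n\rceil$, $A=\{0,1\}^\ell$, and $F(u)=u_i$ for a uniformly random $i\le\ell$. Distinct variables differ somewhere in every ball of radius at least $1$. So $g_u=1/\ell$ and $d_u=0$ for all $u$, and Lemma~\ref{lem:hide} gives $\kappa\ge2-o(1)$.

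For the other parts, fix an integer $t\ge0$ and $\gamma\in(0,1)$, and put $\ell=\lceil(1+\alpha/\gamma)(t+\rho)\rceil$. Let $A$ be the set of points of $\{0,1\}^\ell$ with at most $t$ zeros. Let $F$ be $1$ on points with fewer than $t$ zeros, $0$ outside $A$, and an independent fair coin on each point with exactly $t$ zeros.

If $u$ has exactly $t+\rho$ zeros, then $d_u=\rho$, and $B_\rho(u)$ contains $\binom{t+\rho}t$ points with exactly $t$ zeros. The numerator in Lemma~\ref{lem:hide} is therefore at least
\[
\Bigl(1-2^{-\binom{t+\rho}t}\Bigr)\binom\ell{t+\rho}(\alpha^\rho+\alpha^{-\rho}).
\]
The denominator is at most $\sum_{j\le t+\rho}\binom\ell j\alpha^{t-j}$. In this sum the ratio of term $j-1$ to term $j$ is $\alpha j/(\ell-j+1)\le\gamma$, so the sum is at most $\binom\ell{t+\rho}\alpha^{-\rho}/(1-\gamma)$. Provided that $F\in\C_n$, we get
\begin{equation}\label{eq:lower}
\kappa\ge(1-\gamma-o(1))\Bigl(1-2^{-\binom{t+\rho}t}\Bigr)(1+\alpha^{2\rho}).
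\end{equation}

For $t=0$, the function $F$ is $0$ or $u_1\wedge\dots\wedge u_\ell$. For $t=1$, it is the conjunction of all clauses $u_i\vee u_j$ with $i\ne j$ and a random set of the variables, so it is a $2$-CNF. For every fixed $t$, it is computed by the tree that reads $u_1,\dots,u_\ell$ in order and stops at the $(t+1)$st zero. This tree has at most $(\ell+1)^{t+1}\le n$ leaves for large $n$. Since $\gamma$ is arbitrary, \eqref{eq:lower} with $t=0$ and $t=1$ gives (2) and (3). Since $\binom{t+\rho}t\ge t+1$, taking $t$ arbitrarily large gives (4).
\end{proof}

\begin{remark}
The proof allows up to $2^{n^{1/5}}$ examples, so polynomially many unlabelled examples are no substitute for knowing $D$. Also, parts (2)--(4) do not rely on $\opt$ being large. Summing over the points of depth at least $3\rho$ gives $Z\ge(1-\tau)2^\ell$, so Claim 1 gives $\opt=O(|A^\rho|2^{-\ell})$. This can be made smaller than any positive constant by decreasing $\gamma$.
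\end{remark}

\section{Computational Complexity of Agnostic Robust Learning}\label{sec:comp}

In this section the class is \MC{} and the distribution is the uniform distribution $\mu$. By Corollary~\ref{cor:upper}, ratio $2$ is statistically feasible for every $\rho=O(\log n)$. We ask when a constant ratio is feasible in polynomial time.

\subsection{Hardness Against a Growing Budget}

In the \emph{$k$-sparse noisy parity} problem with noise rate $\nu$, there is a hidden set $I\subseteq[n_0]$ of size $k$. An example consists of a uniform $a\in\{0,1\}^{n_0}$ and the bit $\bigoplus_{i\in I}a_i$, flipped independently with probability $\nu$. The task is to find $I$ with probability at least $2/3$. The known algorithms take time $n_0^{\Omega(k)}$ (see~\cite{valiant}). We assume only that the exponent must grow with $k$.

\begin{assumption}\label{ass:lpn}
For some constant $\nu<1/2$, there is no constant $C$ such that, for every fixed $k$, the $k$-sparse noisy parity problem with noise rate $\nu$ can be solved in time $O(n_0^C)$.
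\end{assumption}

\begin{theorem}\label{thm:hard}
Let $\rho\to\infty$ with $\rho=O(\log n)$, and let $\kappa=2^{o(\rho)}$. Under Assumption~\ref{ass:lpn}, no polynomial-time algorithm $\rho$-robustly learns \MC{} with ratio $\kappa$ under the uniform distribution, even for $\epsilon=1/4$ and $\delta=1/10$.
\end{theorem}

We first turn a noisy parity into a conjunction with very little noise. For an integer $K\ge1$, write $u\in\{0,1\}^{Kn_0}$ as $n_0$ groups $u_1,\dots,u_{n_0}\in\{0,1\}^K$. Let $f$ be the conjunction of the $kK$ variables in the groups indexed by $I$. Put $\zeta=(1/2-\nu)/2$ and $\eta=2e^{-2\zeta^2K}$.

\begin{lemma}\label{lem:gadget}
From $K$ noisy parity examples one can generate, in polynomial time and without knowing $I$, a pair $(u,y)$ such that $u$ is uniform and $p(u):=\Prob(y\ne f(u)\mid u)\le\eta$ for all $u$.
\end{lemma}

\begin{proof}
Let $a_i\in\mathbb F_2^K$ collect the $i$th coordinates of the $K$ examples, and let $\lambda\in\mathbb F_2^K$ collect their labels. Thus $\lambda=\sum_{i\in I}a_i+e$, where $e$ is the noise vector. If $a_i=0$, set $u_i=1^K$. Otherwise draw $u_i$ uniformly from $\{0,1\}^K\setminus\{1^K\}$ with fresh randomness. Set $y=1$ exactly when $\lambda$ has Hamming weight at most $(1/2-\zeta)K=(\nu+\zeta)K$.

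The point $u$ is uniform. Given $u$, the vectors $a_i$ and $e$ are independent, and $a_i$ is uniform on the nonzero vectors whenever $u_i\ne1^K$. If $f(u)=1$, then $\lambda=e$, and Hoeffding's inequality gives $p(u)\le e^{-2\zeta^2K}$. If $f(u)=0$, then one summand of $\lambda$ is a uniform nonzero vector, so each value of $\lambda$ has probability at most $1/(2^K-1)\le2\cdot2^{-K}$. Hoeffding's inequality for a uniform vector then gives $p(u)\le2e^{-2\zeta^2K}$.
\end{proof}

Independent noise of constant rate would put an error in almost every ball. The partition of Lemma~\ref{lem:cells} lets us explain the same sample by a target whose errors are clustered.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such a learner exists, and fix $k$. Given a parity instance on $n_0$ variables, let $n=n_0^2$ and
\[
K=\left\lceil\frac{\ln(160(\kappa+1))}{2\zeta^2}\right\rceil,\qquad\text{so that}\qquad20\eta(\kappa+1)\le\frac14 .
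\]
Since $K=o(\rho)$, we have $kK+1\le\rho$ for all large $n_0$. Generate pairs $(u,y)$ by Lemma~\ref{lem:gadget}, and append to each $u$ an independent uniform $v\in\{0,1\}^N$, where $N=n-Kn_0$. Run the learner on $m=\poly(n)$ such examples $((u,v),y)$, with $\epsilon=1/4$ and $\delta=1/10$. Let $h$ be its output.

For the analysis, assign to each cell an independent uniform number in $[0,1]$, and let $\xi(v)$ be the number assigned to the cell of $v$. Define the target
\[
c(u,v)=f(u)\oplus\one[\xi(v)<p(u)].
\]
Sample points in distinct cells receive independent labels from this random target, and the label of $(u,v)$ differs from $f(u)$ with probability $p(u)$. Our simulated sample is therefore within total variation distance $m^22^{-r}=o(1)$ of a uniform sample labelled by $c$.

A point $(u,v)$ lies in $(f\sd c)^\rho$ only if $B_\rho(v)$ meets a cell whose number is below $\eta$. By Lemma~\ref{lem:cells}(3), $\E\,\risk(f,c)\le2\eta$ for large $n$. Markov's inequality gives $\opt\le\risk(f,c)\le20\eta$ with probability at least $0.9$. If this holds and the learner succeeds, then
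\[
\risk(h,f)\le\risk(h,c)+\risk(c,f)\le20\eta\kappa+\tfrac14+20\eta\le\tfrac12 .
\]
So in the simulation, $\risk(h,f)\le1/2$ with probability at least $0.8-o(1)$.

Assume that this holds. For at least half of all $x$, we have $h=f$ on $B_\rho(x)$. Let $x'$ be obtained from $x$ by setting the $kK$ variables of $f$ to $1$. Then $B_1(x')\subseteq B_\rho(x)$, and $x'$ is uniform on $f^{-1}(1)$ when $x$ is uniform. Hence a uniform $z\in\cube$ satisfies both $f(z)=1$ and $h=f$ on $B_1(z)$ with probability at least $2^{-kK-1}$. At such a point, the bits whose flip changes $h$ are exactly the variables of $f$, and they reveal $I$.

Trying $10\cdot2^{kK}$ uniform points $z$ thus gives a list that contains $I$, except with probability at most $e^{-5}$. We identify $I$ in the list from $\poly(n)$ fresh parity examples, with failure probability $o(1)$. This is possible because the parity on $I$ agrees with the label with probability $1-\nu$, and every other parity agrees with probability $1/2$. The overall success probability exceeds $2/3$ for large $n_0$.

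Finally, the reduction need not compute $\kappa$ or $\rho$. Fix $C_0$ with $\rho\le C_0\log n$ for large $n$, try every $K$ with $kK\le C_0\log n$, and pool the lists, stopping any run of the learner that exceeds its time bound. The total time is polynomial in $n_0$ with an exponent independent of $k$. This contradicts Assumption~\ref{ass:lpn}.
\end{proof}

\subsection{Polynomial-Time Learning Against a Constant Budget}

The condition $\rho\to\infty$ in Theorem~\ref{thm:hard} cannot be weakened.

\begin{theorem}\label{thm:efficient}
For all constants $\rho\ge0$ and $\gamma>0$, the class \MC{} is $\rho$-robustly learnable in polynomial time with ratio $2+\gamma$ under the uniform distribution.
\end{theorem}

The proof is in Appendix~\ref{app:efficient}. It builds a short list of candidates and applies Theorem~\ref{thm:upper} to the list. If the best conjunction has length $\ell$ and is appreciably better than the constant $0$, then it covers an $\Omega(\ell^{-\rho})$ fraction of the positive examples. That is enough for correlations of degree $2\rho+2$ to expose half of its variables. After conditioning on those variables, it covers a constant fraction of the positive examples and can be found directly.

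\section{Conclusion}

The exact-in-the-ball risk admits an agnostic theory, even though it cannot be estimated from random examples. Under a known log-Lipschitz distribution, the logarithmic budget of the realizable theory survives at the cost of a factor $2$. Two other features of that theory do not survive once the budget grows. Ignorance of the distribution costs a factor exponential in the budget, and, if sparse noisy parities are hard, no constant ratio is attainable in polynomial time.

For monotone conjunctions with $\alpha>1$, our bounds on the optimal ratio differ by a factor of at most two, and we do not know its exact value. We also do not know whether Theorem~\ref{thm:efficient} has an analogue for unknown log-Lipschitz distributions. Finally, a membership query at $\pi_A(x)$ removes the need to reweight examples when two hypotheses are compared. It would be interesting to know whether polynomially many queries restore the ratio $2$ for a whole class.

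\appendix
\section*{Appendix}

\section{Standard Tools}\label{app:tools}

\subsection{Median of Means}

Suppose that $\E[Y^2]\le B$. By Chebyshev's inequality, the average of $\lceil4B/\xi^2\rceil$ independent copies of $Y$ is within $\xi$ of $\E Y$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(2/\delta'))$ independent such averages is within $\xi$ of $\E Y$ with probability at least $1-\delta'$. In Theorem~\ref{thm:upper} we take $\delta'=\delta/|\HH|^2$ and use one sample for all pairs.

\subsection{Fourier Coefficients of Bounded Densities}

For $J\subseteq[n]$, let $\chi_J(x)=\prod_{i\in J}(2x_i-1)$. Let $P$ be a distribution with density $\phi$ relative to the uniform distribution $\mu$, and put $\widehat P(J)=\E_P[\chi_J]$. The hypercontractive inequality~\cite[Chapter 9]{odonnell} states that, for $a\ge2$,
\[
\sum_J(a-1)^{-|J|}\,\widehat P(J)^2\le\|\phi\|_{a/(a-1)}^2 .
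\]
If $\phi\le\Lambda$, then $\|\phi\|_{a/(a-1)}\le\Lambda^{1/a}$, because $\E_\mu\phi=1$. Hence, for every $j$,
\begin{equation}\label{eq:level}
\sum_{|J|\le j}\widehat P(J)^2\le(a-1)^j\,\Lambda^{2/a}.
\end{equation}

\section{Proofs from Section~\ref{sec:comp}}\label{app:efficient}

We write $x_T=1$ to mean that $x_i=1$ for all $i\in T$, and call $P(x_T=1)$ the \emph{frequency} of $T$ under $P$.

\subsection{Listing Frequent Sets}

\begin{lemma}\label{lem:frequent}
Let $P$ have density at most $\Lambda$ relative to $\mu$. Let $V\subseteq[n]$ with $|V|\le2^q$ for an integer $q\ge1$, and let $0<\theta\le1$. At most $e\Lambda^2\theta^{-2q}$ subsets of $V$ have frequency at least $\theta$. From samples of $P$, a list containing all of them can be found with probability at least $1-\delta$ in time $\poly(n,\Lambda,(2/\theta)^q,\log(2/\delta))$.
\end{lemma}

\begin{proof}
Draw $2q$ independent points, and let $Y$ be the number of coordinates in $V$ on which they all equal $1$. If the points are uniform, then
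\[
\E_\mu[2^{qY}]=\bigl(1+(2^q-1)2^{-2q}\bigr)^{|V|}\le e .
\]
If they are drawn from $P$, their joint density is at most $\Lambda^{2q}$. Therefore
\[
\sum_{T\subseteq V}P(x_T=1)^{2q}=\E_P[2^Y]\le\bigl(\E_P[2^{qY}]\bigr)^{1/q}\le\bigl(e\Lambda^{2q}\bigr)^{1/q}\le e\Lambda^2,
\]
which proves the count.

To find the sets, use level-wise search~\cite{apriori}. Start from $\emptyset$. For each one-element extension within $V$ of a retained set, estimate its frequency within $\theta/4$ from fresh samples, and retain it if the estimate is at least $3\theta/4$. Suppose that the estimates are accurate. Frequency cannot decrease on passing to a subset, so every set of frequency at least $\theta$ is reached. Every retained set has frequency at least $\theta/2$, so at most $ne\Lambda^2(2/\theta)^{2q}$ estimates are made. Hoeffding's inequality and a union bound over these estimates complete the proof.
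\end{proof}

\subsection{Proof of Theorem~\ref{thm:efficient}}

\begin{proof}
We may assume $\gamma\le1$. We obtain risk $2(1+\gamma)\opt+3\epsilon$, which suffices after rescaling $\gamma$ and $\epsilon$. Implicit constants may depend on $\rho$ and $\gamma$. Note that $\vol(t)=\Theta((t+1)^\rho)$.

It is enough to construct in polynomial time, with probability at least $1-\delta/2$, a list $\HH\subseteq\MC$ containing a function of risk at most $(1+\gamma)\opt+\epsilon$. We then apply Theorem~\ref{thm:upper} to $\HH$ with $\alpha=1$ and fresh examples. This takes polynomial time, because $w_{f\sd g}(z)$ can be computed by evaluating $f$ and $g$ on $B_{2\rho}(z)$.

We always put $0$ in the list. So suppose that an optimal concept $f^*$ is the conjunction of the variables in a set $I$ of size $\ell$. Let
\[
U=\{x:x_I=1\}^\rho,\qquad W=(f^*\sd c)^\rho .
\]
Then $\mu(U)=2^{-\ell}\vol(\ell)$, $\mu(W)=\opt$, and $\{x:c(x)=1\}^\rho\subseteq U\cup W$. In particular $\risk(0,c)\le\opt+\mu(U\setminus W)$. The constant $0$ is thus good enough unless
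\begin{equation}\label{eq:prominent}
\mu(U\setminus W)>\gamma\,\mu(W)+\epsilon .
\end{equation}
Assume~\eqref{eq:prominent}. We show how to put $f^*$ in the list.

Since $\mu(U)>\epsilon$, we have $\ell=O(\log(2/\epsilon))$. The algorithm tries every $\ell$ in this range. Below we analyse the run in which $\ell$, and one further guess, are correct. Any run that exceeds the time bound for correct guesses is abandoned.

For $T\subseteq I$, let $P_T$ be the uniform distribution on $E_T=\{x:c(x)=1,\ x_T=1\}$. Put $\Lambda=2^{\ell+1}/\gamma=\poly(1/\epsilon)$.

\paragraph{Claim 1.} For every $T\subseteq I$,
\[
\mu(E_T)\ge\frac1\Lambda\qquad\text{and}\qquad P_T(x_I=1)\ge\frac{\gamma^2}4\cdot\frac{\vol(|T|)}{\vol(\ell)} .
\]

\emph{Proof of Claim 1.} By~\eqref{eq:prominent},
\[
\mu(U)\le\mu(U\cup W)\le\frac2\gamma\,\mu(U\setminus W)\le\frac2\gamma\,\mu(U).
\]
Setting the coordinates in $I$ to $1$ maps $U$ onto $\{x:x_I=1\}$, and each image has $\vol(\ell)$ preimages. This map sends $U\setminus W$ into $E_I$. Hence
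\[
\mu(E_T)\ge\mu(E_I)\ge\frac{\mu(U\setminus W)}{\vol(\ell)}\ge\frac\gamma2\,2^{-\ell}=\frac1\Lambda .
\]
Next, flipping at most $\rho$ coordinates of $T$ in the points of $E_T$ produces $\vol(|T|)\,|E_T|$ distinct points, all in $U\cup W$. So $\mu(E_T)\le(2/\gamma)\,2^{-\ell}\vol(\ell)/\vol(|T|)$. The claim follows from $P_T(x_I=1)=\mu(E_I)/\mu(E_T)$.

\medskip
Thus $P_T$ has density at most $\Lambda$, and can be sampled by rejection in polynomial time. Let $P=P_\emptyset$ and $\theta=\gamma^2/(4\vol(\ell))$, so that $P(x_I=1)\ge\theta$. Estimate $\widehat P(J)$ within $\theta/8$ for every $J$ with $1\le|J|\le2\rho+2$. Let $V$ be the union of the sets $J$ whose estimate has absolute value at least $3\theta/8$.

\paragraph{Claim 2.} There is a constant $\ell_0\ge2$ such that, if $\ell\ge\ell_0$ and the estimates are accurate, then $|V|\le\ell^{O(1)}$ and $|I\cap V|\ge\ell/2$.

\emph{Proof of Claim 2.} Every selected $J$ has $|\widehat P(J)|\ge\theta/4$. Apply~\eqref{eq:level} with $a=\ell+2$, for which $\Lambda^{1/a}\le2/\gamma$. The number of selected sets is at most $(\ell+1)^{2\rho+2}(2/\gamma)^2(4/\theta)^2=\ell^{O(1)}$, which bounds $|V|$.

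Suppose that $Q=I\setminus V$ has more than $\ell/2$ elements, and let $Y=|Q|^{-1}\sum_{i\in Q}(2x_i-1)$. Expanding $Y^{2\rho+2}$ writes it as a convex combination of characters $\chi_J$ with $J\subseteq Q$ and $|J|\le2\rho+2$. The weight of $\chi_\emptyset$ is the probability that $2\rho+2$ uniform indices from $Q$ can be matched into equal pairs, which is $O(\ell^{-\rho-1})$. No nonempty $J\subseteq Q$ was selected, so each one that occurs has $|\widehat P(J)|<\theta/2$. Since $Y=1$ when $x_I=1$,
\[
\theta\le\E_P\bigl[Y^{2\rho+2}\bigr]\le O(\ell^{-\rho-1})+\theta/2 .
\]
As $\theta=\Omega(\ell^{-\rho})$, this is impossible once $\ell$ exceeds a constant. This proves the claim.

\medskip
We now build the list. Include all conjunctions of length below $\ell_0$, and assume $\ell\ge\ell_0$. Apply Lemma~\ref{lem:frequent} to $P$, $V$ and $\theta$. Here $q=O(\log\ell)$, so $(2/\theta)^q=2^{O(\log^2\ell)}\le\poly(1/\epsilon)$. The resulting list contains $T=I\cap V$, and we try each of its members as a guess for $T$.

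By Claims 1 and 2, the correct guess satisfies $P_T(x_I=1)\ge\theta'$ for a constant $\theta'>0$ depending only on $\rho$ and $\gamma$. Apply Lemma~\ref{lem:frequent} again, to $P_T$, the whole of $[n]$, and $\theta'$. Now $q=O(\log n)$, so $(2/\theta')^q=\poly(n)$. The resulting list contains $I$, and we add the conjunctions of all its members to $\HH$.

The run with correct guesses makes polynomially many estimates. With polynomially many examples, all of them are accurate, and rejection sampling finishes within its time bound, with probability at least $1-\delta/2$. In that event $f^*\in\HH$.
\end{proof}

\end{document}
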